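# A Short Proof of the Rate of Robust Sparse Principal Component Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Liu (2013) showed that principal component regression based on the multivariate Kendall's tau attains the rate $\sqrt{s\log d/n}$ for elliptical predictors with an $s$-sparse leading eigenvector. Their theorem assumes one of two eigenvalue conditions, a bounded coefficient, a leading eigenvalue bounded below, and a sample covariance that is consistent in sparse directions. We give a short, self-contained proof under these assumptions, for independent noise whose unit projections are tight. One Gaussian integral supplies the eigenvectors, the eigengap and the moment bounds for the Kendall's tau matrix. The rest is a maximal inequality and elementary linear algebra. When $s\log(ed/s)/n\to0$, the same proof allows any spectrum whose ratio $\lambda_2/\lambda_1$ stays away from one.

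## 1 Introduction

Principal component regression explains a response through the leading direction of its predictors. In its simplest form,

$$Y=\alpha \mathbf Xu_1+\epsilon, \tag{1.1}$$

where the rows of $\mathbf X\in\mathbb R^{n\times d}$ have scatter matrix $\Sigma$ with leading eigenvector $u_1$, and the target is $\beta=\alpha u_1$. For elliptical predictors and $s$-sparse $u_1$, Han and Liu (2013) estimate $u_1$ by sparse principal component analysis of the multivariate Kendall's tau matrix, and then estimate $\alpha$ by least squares. Their main result, Theorem 3.2, bounds the error by $O_P(\sqrt{s\log d/n})$ under the conditions recalled in Section 2.4.

The difficulty lies in estimating $u_1$. For this step they rely on the theory of elliptical component analysis, later published as Han and Liu (2018). That theory is the closest earlier work and the simplest route known to us. Writing $K$ for the population Kendall's tau matrix, it has five parts (numbered as in the arXiv version):

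1. It identifies the eigenvectors of $K$ (Proposition 2.1, going back to Marden, 1999).
2. It estimates the individual eigenvalues of $K$ from both sides, with corrections in $\log d$ (Theorem 3.5). The upper estimate needs $\operatorname{Tr}\Sigma>4\|\Sigma\|_F\sqrt{\log d}$, which fails under the first of the two eigenvalue conditions.
3. It bounds a sub-Gaussian norm through the smallest nonzero eigenvalue of $\Sigma$ (Theorem 4.2). This bound is then compared with the spectrum of $K$ model by model.
4. It proves a tail inequality for the U-statistic in a restricted spectral norm (Theorem 4.1).
5. It applies the perturbation bound of Vu and Lei (2012).

Zhao, Wang and Feng (2024) follow the same route for the spatial sign covariance matrix.

We shorten this argument in two ways. First, parts 1–3 are replaced by a single formula, (3.1) below. We subtract eigenvalues under an integral sign, so no individual eigenvalue has to be approximated. The eigengap and the moment scale both come out in terms of $\lambda_1/\operatorname{Tr}\Sigma$, and this factor cancels for every $\Sigma$. Second, we bound only the expected error. The dependence in the U-statistic is then removed by the triangle inequality, and parts 4 and 5 take a few lines each. No concentration or perturbation theorem is quoted.

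The tools are classical. Writing a ratio of Gaussian quadratic forms as a Laplace integral is standard (Sawa, 1972; Magnus, 1986; Bao and Kan, 2013). Dürre, Tyler and Vogel (2016, Proposition 3) already give the resulting formula for the eigenvalues of $K$. Averaging over pairings is due to Hoeffding (1963), the net argument is as in Vershynin (2010), and the curvature step is that of Vu and Lei (2012). Our contribution is to read the two inequalities of Proposition 2.1 off the integral, and to show that they suffice.

## 2 Robust Sparse Principal Component Regression under the Elliptical Model

We first fix notation. Let $n,d\ge2$ and $1\le s\le d$. All model parameters may depend on $n$. We write $\|v\|$ for the Euclidean norm and $\|v\|_0$ for the number of nonzero entries. For a symmetric matrix $M$, let

$$\|M\|_{2,2s}:=\max\{|v^TMv|:\ \|v\|=1,\ \|v\|_0\le 2s\}.$$

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma\neq0$, and put

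$$r:=\frac{\operatorname{Tr}\Sigma}{\lambda_1}\ge1,\qquad \rho:=\frac{\lambda_2}{\lambda_1},\qquad \tau:=\sqrt{\frac{s\log(ed/s)}{n}}.$$

Note that $1/n\le\tau^2\le 3s\log d/n$.

### 2.1 Elliptical Distribution

We call $x$ *continuous elliptical* with scatter matrix $\Sigma$ if $x=AV$, where $AA^T=\Sigma$ and the law of $V$ is rotation invariant and has no atoms. This is the standard definition. It includes every density of the form $g(x^T\Sigma^{-1}x)$, which is the family described in Han and Liu (2013, Section 3.1). No moments are required.

### 2.2 Multivariate Kendall's tau

Let $x_1,\dots,x_n$ be i.i.d. continuous elliptical with scatter matrix $\Sigma$. Define

$$S_{ij}:=\frac{x_i-x_j}{\|x_i-x_j\|},\qquad \widehat K:=\frac1{n(n-1)}\sum_{i\ne j}S_{ij}S_{ij}^T,\qquad K:=\mathbb E\,SS^T,\quad\text{where }S:=S_{12}.$$

The next proposition contains everything we need about the law of $S$.

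**Proposition 2.1.**

*(i) A leading unit eigenvector $u_1$ of $\Sigma$ is also a leading eigenvector of $K$, and*

$$\lambda_1(K)-\lambda_2(K)\ge\frac{1-\rho}{r+4}.$$

*(ii) For every unit vector $v$ and every integer $k\ge1$,*

$$\mathbb E(v^TS)^{2k}\le\frac{(2k-1)!!}{r(r+2)\cdots(r+2k-2)}.$$

In particular, every even moment of $\sqrt r\,v^TS$ is at most the corresponding standard Gaussian moment.

### 2.3 Model and Method

We assume (1.1), where the rows $x_i^T$ of $\mathbf X$ are as in Section 2.2, $\rho<1$, and $\|u_1\|_0\le s$. The noise $\epsilon$ is independent of $\mathbf X$, and its unit projections are tight:

$$\lim_{T\to\infty}\ \sup_n\ \sup_{\|a\|=1}\mathbb P(|a^T\epsilon|>T)=0. \tag{2.1}$$

Han and Liu introduce the model with Gaussian noise, and later allow elliptical noise without specifying its scale or joint law. Condition (2.1) makes this explicit. By Chebyshev's inequality, it holds for centered uncorrelated errors with bounded variances. It also holds for jointly spherical errors with a fixed marginal law, including the multivariate Cauchy.

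Some such condition is necessary. Take i.i.d. standard Cauchy errors, a fixed Gaussian predictor law and $\alpha=0$. Given $\mathbf X$, the slope $\check\alpha$ defined below is then Cauchy with a scale that does not tend to zero.

The estimator is $\check\beta:=\check\alpha\widetilde u_1$, where

$$\widetilde u_1\in\operatorname*{arg\,max}_{\|v\|=1,\ \|v\|_0\le s}v^T\widehat Kv,\qquad \check\alpha:=\frac{(\mathbf X\widetilde u_1)^TY}{\|\mathbf X\widetilde u_1\|^2}.$$

Ties are broken measurably using $\mathbf X$ only, and $\check\alpha:=0$ if $\mathbf X\widetilde u_1=0$. Since $\check\beta$ does not depend on the sign of $\widetilde u_1$, we choose the sign so that $u_1^T\widetilde u_1\ge0$.

### 2.4 Theoretical Property

We begin with the eigenvector.

**Proposition 2.2.** *For continuous elliptical predictors with $\rho<1$ and $\|u_1\|_0\le s$, there is an absolute constant $C$ such that*

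$$\mathbb E\|\widetilde u_1-u_1\|\le\frac{C}{1-\rho}\min\Big\{\tau,\ \frac r{\sqrt n}\Big\}.$$

Let $\kappa_L,\kappa_U>1$ and $\rho_0<1$ be constants. The first two conditions below are those of Han and Liu (2013). The third is an alternative that the proof covers at no extra cost.

**Condition 1.** $1\le\lambda_1/(d\lambda_j)\le\kappa_U$ for $j\ge2$, and $1\le\lambda_2/\lambda_j\le\kappa_U$ for $j\ge3$.

**Condition 2.** $\kappa_L\le\lambda_1/\lambda_j\le\kappa_U$ for $j\ge2$.

**Condition 3.** $\rho\le\rho_0$ and $\tau\to0$.

**Theorem 2.3.** *Assume the model of Section 2.3, with $|\alpha|$ bounded above and $\lambda_1$ bounded away from zero. Suppose that $\widehat\Sigma:=\mathbf X^T\mathbf X/n$ satisfies $\|\widehat\Sigma-\Sigma\|_{2,2s}=o_P(1)$. Then, under any one of Conditions 1, 2 and 3,*

$$\|\check\beta-\beta\|=O_P(\tau)=O_P\Big(\sqrt{\frac{s\log d}{n}}\Big).$$

*Under Condition 1, the error is in fact $O_P(n^{-1/2})$.*

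With Condition 1 or 2, this contains Theorem 3.2 of Han and Liu (2013). As in that theorem, no relation among $s$, $d$ and $n$ is added in these two cases. Condition 3 admits spectra such as $\lambda_j=1/j$, which satisfy neither of the original conditions for large $d$.

## 3 Proofs

### 3.1 Proof of Proposition 2.1

Rescaling the data does not change $S$, so assume $\lambda_1=1$. Then $\operatorname{Tr}\Sigma=r$. Write $x_i=AV_i$. The vector $V_1-V_2$ is rotation invariant and almost surely nonzero, so its direction is uniform, like that of a standard Gaussian vector. Hence $S$ has the law of $Z/\|Z\|$ with $Z\sim N(0,\Sigma)$.

For $t\ge0$, multiplying the law of $Z$ by $e^{-t\|z\|^2}$ gives $\varphi(t)$ times the law $N(0,\Sigma_t)$, where

$$\varphi(t):=\prod_j(1+2t\lambda_j)^{-1/2},\qquad \Sigma_t:=\Sigma(I+2t\Sigma)^{-1}.$$

This is checked one coordinate at a time in an eigenbasis of $\Sigma$. Now use $\|Z\|^{-2k}=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{-t\|Z\|^2}dt$, Tonelli's theorem and the formula for Gaussian moments. For every $v$,

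$$\mathbb E(v^TS)^{2k}=\frac{(2k-1)!!}{(k-1)!}\int_0^\infty t^{k-1}\varphi(t)\,(v^T\Sigma_tv)^k\,dt. \tag{3.1}$$

Since $(1+2t)^\lambda\le1+2t\lambda\le e^{2t\lambda}$ for $0\le\lambda\le1$, we also have

$$e^{-rt}\le\varphi(t)\le(1+2t)^{-r/2}. \tag{3.2}$$

(i) The case $k=1$ of (3.1) says that $K=\int_0^\infty\varphi(t)\Sigma_t\,dt$. So an eigenbasis of $\Sigma$ diagonalizes $K$, with eigenvalues $\mu_j=\int_0^\infty\varphi(t)\lambda_j(1+2t\lambda_j)^{-1}dt$. For $j\ge2$, the lower bound in (3.2) gives

$$\mu_1-\mu_j=\int_0^\infty\frac{(1-\lambda_j)\,\varphi(t)}{(1+2t)(1+2t\lambda_j)}\,dt\ \ge\ (1-\rho)\int_0^\infty e^{-(r+4)t}dt=\frac{1-\rho}{r+4}.$$

(ii) For a unit vector $v$, we have $v^T\Sigma_tv\le(1+2t)^{-1}$. By the upper bound in (3.2), the integral in (3.1) is at most the beta integral

$$\int_0^\infty\frac{t^{k-1}\,dt}{(1+2t)^{k+r/2}}=2^{-k}B(k,r/2)=\frac{(k-1)!}{r(r+2)\cdots(r+2k-2)}.\qquad\blacksquare$$

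### 3.2 Proof of Proposition 2.2

We use the following inequality twice. Let $M$ be symmetric, and let $v,w$ be unit vectors supported in a common set $J$ with $|J|\le2s$. The $J\times J$ block of $M$ has spectral norm at most $\|M\|_{2,2s}$, so

$$|v^TMv-w^TMw|=|(v-w)^TM(v+w)|\le2\|M\|_{2,2s}\|v-w\|. \tag{3.3}$$

**Step 1: reduction to independent pairs.** Let $h:=\widetilde u_1-u_1$ and $\gamma:=(1-\rho)/(5r)$. Since $0\le u_1^T\widetilde u_1\le1$, we have $\|h\|^2/2=1-u_1^T\widetilde u_1\le1-(u_1^T\widetilde u_1)^2$. By Proposition 2.1(i), the eigengap of $K$ is at least $\gamma$. Therefore

$$\frac\gamma2\|h\|^2\le u_1^TKu_1-\widetilde u_1^TK\widetilde u_1\le \widetilde u_1^T(\widehat K-K)\widetilde u_1-u_1^T(\widehat K-K)u_1\le2\|\widehat K-K\|_{2,2s}\|h\|.$$

The second inequality holds because $u_1$ is feasible in the program defining $\widetilde u_1$. The third is (3.3).

Let $m:=\lfloor n/2\rfloor\ge n/3$ and $L:=m^{-1}\sum_{i=1}^mS_{2i-1,2i}S_{2i-1,2i}^T$. This is an average of $m$ independent copies of $SS^T$. Averaging $L$ over all permutations of the sample gives $\widehat K$, and each permuted version has the law of $L$. The triangle inequality thus yields

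$$\mathbb E\|h\|\le\frac4\gamma\,\mathbb E\|\widehat K-K\|_{2,2s}\le\frac{20r}{1-\rho}\,\mathbb E\|L-K\|_{2,2s}. \tag{3.4}$$

Because $\|SS^T\|_F=1$, we have $\mathbb E\|L-K\|_F^2\le1/m\le3/n$. The Frobenius norm dominates $\|\cdot\|_{2,2s}$, so this proves the bound with $r/\sqrt n$.

**Step 2: the bound with $\tau$.** Since $\|h\|\le\sqrt2$, we may assume $\tau\le1/4$. Let $p:=\min(2s,d)$. For each set of $p$ coordinates, choose a maximal $1/4$-separated subset of the unit sphere on those coordinates. Comparing the volumes of balls of radii $1/8$ and $9/8$ shows that it has at most $9^p$ points. The union $\mathcal N$ of these sets satisfies

$$|\mathcal N|\le\binom dp9^p\le(9ed/s)^{2s},\qquad\text{so}\qquad\log(2|\mathcal N|)\le8n\tau^2\le24m\tau^2.$$

Every $2s$-sparse unit vector lies within $1/4$ of a point of $\mathcal N$ on a common set of $p$ coordinates. By (3.3), $\|M\|_{2,2s}\le\max_{v\in\mathcal N}|v^TMv|+\frac12\|M\|_{2,2s}$. Hence

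$$r\|L-K\|_{2,2s}\le2\max_{v\in\mathcal N}|D_v|,\qquad D_v:=r\,v^T(L-K)v.$$

Each $D_v$ is an average of $m$ independent copies of $W-\mathbb EW$, where $W:=r(v^TS)^2$. Proposition 2.1(ii) gives $\mathbb EW^k\le(2k-1)!!\le2^kk!$. For $t=\pm\tau$, it follows that

$$\mathbb Ee^{tW}\le1+t\,\mathbb EW+\sum_{k\ge2}(2\tau)^k\le\exp(t\,\mathbb EW+8\tau^2).$$

By Jensen's inequality and independence,

$$\exp\Big(m\tau\,\mathbb E\max_{v\in\mathcal N}|D_v|\Big)\le\sum_{v\in\mathcal N}\mathbb E\big(e^{m\tau D_v}+e^{-m\tau D_v}\big)\le2|\mathcal N|e^{8m\tau^2}\le e^{32m\tau^2}.$$

Thus $r\,\mathbb E\|L-K\|_{2,2s}\le64\tau$, and (3.4) completes the proof. $\blacksquare$

### 3.3 Proof of Theorem 2.3

Each of the three conditions keeps $\rho$ away from one. Proposition 2.2 and Markov's inequality therefore give $\|h\|=O_P(\tau)$. Condition 1 implies $r<2$, so in that case $\|h\|=O_P(n^{-1/2})$.

Next, $(u_1^T\widetilde u_1)^2=(1-\|h\|^2/2)^2\ge1-\|h\|^2$, and so

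$$\widetilde u_1^T\Sigma\widetilde u_1\ge\max\{\lambda_d,\ \lambda_1(1-\|h\|^2)\}.$$

Under Condition 2, $\lambda_d\ge\lambda_1/\kappa_U$. Under Condition 1 or 3, $\|h\|=o_P(1)$. Both $\widetilde u_1$ and $h$ are $2s$-sparse, and $\|\widehat\Sigma-\Sigma\|_{2,2s}=o_P(\lambda_1)$. Hence there is a constant $c>0$ such that, with probability tending to one,

$$\|\mathbf X\widetilde u_1\|^2\ge cn\lambda_1,\qquad\|\mathbf Xh\|^2\le2n\lambda_1\|h\|^2. \tag{3.5}$$

Let $a:=\mathbf X\widetilde u_1/\|\mathbf X\widetilde u_1\|$, or any fixed unit vector if the denominator vanishes. Since $Y=\alpha\mathbf X\widetilde u_1-\alpha\mathbf Xh+\epsilon$, on the event (3.5) we have

$$\check\alpha-\alpha=\frac{a^T\epsilon-\alpha\,a^T\mathbf Xh}{\|\mathbf X\widetilde u_1\|}.$$

As $\check\beta-\beta=(\check\alpha-\alpha)\widetilde u_1+\alpha h$, this gives

$$\|\check\beta-\beta\|\le\big(1+\sqrt{2/c}\,\big)|\alpha|\,\|h\|+\frac{|a^T\epsilon|}{\sqrt{cn\lambda_1}}.$$

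The unit vector $a$ is independent of $\epsilon$, so $a^T\epsilon=O_P(1)$ by (2.1). The right side is therefore $O_P(\|h\|+n^{-1/2})$, which proves both claims. $\blacksquare$
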